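# Consistency Training Requires Superpolynomially Many Time Steps Under General Data Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model can be distilled from a score function or trained directly from data. Distillation has polynomial guarantees for every bounded data distribution, whereas the known rate for direct training assumes that the probability flow is Lipschitz. In this paper, we show that no polynomial rate holds without such an assumption. We construct a distribution near the unit sphere of $\mathbb R^d$ on which consistency training with the squared loss collapses to the origin for every time grid with at most $\exp(d^{c})$ steps, where $c>0$ is an absolute constant. This happens with infinite data, an unrestricted function class and exact optimization. We also prove that $\exp(\tilde O(\sqrt d/\epsilon))$ steps give Wasserstein error $\epsilon$ for every distribution in the unit ball.

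## 1 Introduction

Consistency models (Song et al., 2023) generate a sample with one function evaluation. They are fitted by making their outputs agree at neighboring points of a time grid. *Consistency distillation* obtains the neighboring point from a pre-trained score. *Consistency training* obtains it by changing the amount of noise on a single data point, so it needs no teacher. The two methods agree to first order in the step size, and in practice the grid is refined to reduce the difference between them.

How fine must the grid be? Li et al. (2024) prove that $\tilde O(L^3d^{5/2}/\epsilon)$ steps suffice for consistency training if all flow maps are $L$-Lipschitz. For multimodal data, $L$ can be enormous. Chen et al. (2025) remove a similar assumption from the analysis of sampling. They measure every error under the true marginals and propagate it by data processing, so that errors add up instead of multiplying. Their result takes a small consistency loss along the exact flow as given. We ask whether consistency training itself has a polynomial guarantee when the data are only assumed to be bounded.

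The answer is negative. Three difficulties stand in the way of a proof.

**A large Lipschitz constant is not enough:** The flow may be steep only on a set that trajectories almost never visit. A lower bound needs instability along typical trajectories.

**The grid is arbitrary:** It may be coarse, fine or irregular, and it may be tuned to the data distribution.

**Instability obstructs the analysis:** When small perturbations grow exponentially, an accurate approximation of the velocity field need not give an accurate approximation of the trajectories.

### 1.1 Our contributions

We study the exact solution of discrete-time consistency training with the squared loss.

**Theorem 1** (informal, see Theorems 2 and 3). *In the worst case over distributions in the unit ball of $\mathbb R^d$, the number of time steps needed for one-step sampling to reach a fixed Wasserstein accuracy lies between $\exp(d^{\Omega(1)})$ and $\exp(\tilde O(\sqrt d))$.*

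**Lower bound.** A single distribution defeats all grids of the stated size. The trained generator does essentially no better than the constant map $0$. Distillation from the exact score needs only polynomially many steps, so the two methods are superpolynomially separated.

**Upper bound.** Consistency training converges for every bounded distribution, at a rate that is uniform over such distributions and involves no Lipschitz constant.

### 1.2 Related work

Li et al. (2024) is the closest work, and we study the same recursion. Lyu et al. (2023) and Dou et al. (2024) also rely on Lipschitz conditions. Issenhuth et al. (2025) show that the rescaled training and distillation losses have different continuous-time limits, although their limiting gradients agree for the squared loss. Our separation concerns the generated distributions, and it holds in the case where those gradients agree.

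Gao et al. (2026) and Yakovlev (2026) bound the error of approximating or estimating flow maps by networks. Their upper bounds contain exponential stability factors. Our obstruction does not depend on the architecture. We know of no earlier superpolynomial lower bound on the training grid.

Several ingredients are borrowed. The Markov chain in Section 2 is the stochastic blending iteration of Heitz et al. (2023). Our example uses superposition coding (Cover, 1972) and soft covering (Wyner, 1975; Han and Verdú, 1993). Biroli et al. (2024) describe the sharp transition at which a diffusion selects one of exponentially many data points. The comparison of two processes under the true marginals follows Chen et al. (2025). The upper bound uses a covariance identity in the manner of Benton et al. (2024), together with averaged stability estimates in the spirit of Crippa and De Lellis (2008).

## 2 Preliminaries

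Let $X\sim P$ and $Z\sim\mathcal N(0,I)$ be independent. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\varphi$ for the standard Gaussian density. Absolute constants $c,C>0$ may change from line to line.

**Consistency training:** Fix a grid $0=\tau_0<\dots<\tau_N=T$. Let $f_0(x)=x$, and let $f_i$ minimize $\mathbb E|f(X+\tau_iZ)-f_{i-1}(X+\tau_{i-1}Z)|^2$ over all measurable $f$. That is,
$$f_i(x)=\mathbb E\big[f_{i-1}(X+\tau_{i-1}Z)\mid X+\tau_iZ=x\big].\tag{1}$$
This is the fixed point of the stop-gradient objective for any positive weighting of the time steps. The generated distribution $\hat P$ is the law of $f_N(TZ)$. A schedule $\alpha_tX+\sigma_tZ$ reduces to this one by rescaling, with $\tau=\sigma_t/\alpha_t$.

**The training chain:** Put $\beta_i=1/\tau_{N-i}$, so that $\beta_N=\infty$, and put $h_i=\beta_{i+1}-\beta_i$. Start from $Y_0\sim\beta_0X+Z$ and iterate
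$$X_i\sim\mathrm{Law}(X\mid\beta_iX+Z=Y_i),\qquad Y_{i+1}=Y_i+h_iX_i.$$
The chain stops with the *output* $X_{N-1}$. A *label* is a random variable drawn jointly with $X$, and each $X_i$ is sampled together with its label. We write
$$b_\beta(y)=\mathbb E[X\mid\beta X+Z=y],\qquad \xi_i=X_i-b_{\beta_i}(Y_i).$$
Primes denote a second copy of the chain, independent of the first given $Y_0$. We set $\Delta_i=Y_i'-Y_i$.

**Lemma 1.**

(i) *$(X_i,Y_i)\sim(X,\beta_iX+Z)$ and $(X_i,Y_{i+1})\sim(X,\beta_{i+1}X+Z)$, with labels included.*

(ii) *$f_N(TY_0)=\mathbb E[X_{N-1}\mid Y_0]$. Hence $\mathbb E|f_N(TY_0)|^2=\mathbb E\langle X_{N-1},X'_{N-1}\rangle$.*

(iii) *Suppose a label can be decoded from $\beta X+Z$ with error probability at most $\eta$ for all $\beta\ge\beta_*$. Except with probability $2N\eta$, all $X_i$ with $\beta_{i+1}\ge\beta_*$ have the same label.*

(iv) *The probability that the copies end with equal discrete labels does not decrease if they share $Y_i$, and possibly a label of $X_i$, and split only afterwards.*

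(v) *The probability flow $\dot y=b_\beta(y)$ carries the laws of $\beta X+Z$ to one another. Its forward Jacobians have all singular values at least $1$. Moreover, with $0/0=0$,*
$$|\Delta_{i+1}|\ge|\Delta_i|+h_i\langle\Delta_i/|\Delta_i|,\ \xi_i'-\xi_i\rangle.\tag{2}$$

*Proof.* By induction, $Y_i-\beta_iX_i=Y_{i+1}-\beta_{i+1}X_i$ is standard Gaussian and independent of $X_i$ and its label. This gives (i), and iterating (1) gives (ii). For (iii), the decoder applied to $Y_{i+1}$ recovers the labels of both $X_i$ and $X_{i+1}$, except with probability $2\eta$.

The probability in (iv) equals $\mathbb E\sum_\ell\Pr(\text{label}=\ell\mid\text{shared information})^2$, so Jensen's inequality applies. For (v), use the continuity equation and $\nabla b_\beta(y)=\beta\,\mathrm{Cov}(X\mid\beta X+Z=y)\succeq0$. ∎

## 3 Main results

### 3.1 Lower bound on the number of time steps

**Theorem 2** (collapse of consistency training). *For every large $d$, there is a finitely supported distribution $P$ on $\{x\in\mathbb R^d:1-o(1)\le|x|\le1\}$ with the following property. For every grid with $T\ge1$ and $N\le\exp(d^{1/700})$,*
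$$\mathbb E|f_N(TZ)|^2=o(1),\qquad\text{and hence}\qquad W_2(\hat P,P)\ge W_1(\hat P,P)\ge1-o(1).$$
*The $o(1)$ terms tend to zero as $d\to\infty$, uniformly in the grid.*

For comparison, the exact solution of distillation with the true score and an Euler step is the DDIM map. That sampler needs only polynomially many steps on every bounded distribution (Liang et al., 2025). The failure in Theorem 2 is therefore caused by replacing the score with a one-sample estimate. More data cannot repair it, because (1) is already a population quantity.

### 3.2 Guarantee for bounded distributions

**Theorem 3** (convergence without regularity). *Let $P$ be supported in the unit ball of $\mathbb R^d$ and let $0<\epsilon\le1/2$. If $T\ge\epsilon^{-2}$ and*
$$\max_i(\tau_i-\tau_{i-1})\le\exp\big(-C\epsilon^{-1}\sqrt d\,\log(d/\epsilon)\big),$$
*then $W_2(\hat P,P)\le C\epsilon$.*

In particular, a uniform grid with $\exp(\tilde O(\sqrt d/\epsilon))$ steps suffices.

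## 4 Technical overview

**Reduction to separation:** Our distribution has nearly orthogonal atoms. By Lemma 1(ii), it is enough to show that two copies of the chain rarely reach the same atom. A fine grid injects very little noise, so the distribution has to amplify that noise.

**Amplification by near ties:** The data are a sum of randomly rotated layers, each made of many small random codebooks. The layers become decodable one after another. When a layer is decoded, a polynomially small fraction of its blocks see two codewords almost tied. These blocks stretch perturbations strongly enough to double the total distance between the copies. Polynomially many layers therefore give exponential growth.

**Comparison under the true marginals:** The doubling argument needs each rotation to be independent of the current positions. This is false, since every step depends on all layers. We replace the layers that are still hidden by Gaussians and compare the laws of entire paths. Each error term is evaluated under an exact marginal from Lemma 1(i), and the terms add. The instability of the dynamics never enters this comparison.

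## 5 Conclusion

Bounded support is enough for consistency training to converge, but not with polynomially many time steps. The exponents in our two bounds do not match, and we have not optimized the constant $1/700$. The results concern the squared loss, discrete time and one-step sampling. Robust losses and multistep sampling are natural next questions.

## A Proof of Theorem 2

For a large integer $K$, set
$$k=K^4,\quad n=k^4,\quad m=k^{170},\quad D=mn=K^{696},\quad M=\lceil e^k\rceil,\quad\rho=\frac{2k}n,\quad w=\frac1{8K}.$$
Take the largest $K$ with $2D\le d$, and set unused coordinates to zero. Then $N\le2^K$. We call a quantity *negligible* if it is at most $e^{-cK^2}$. It stays negligible after multiplication by $4^K\mathrm{poly}(K)$.

For each *layer* $j=1,\dots,2K$, independently draw a Haar orthogonal $D\times D$ matrix $O_j$ and $m$ codebooks. Each codebook consists of $M$ independent $\mathcal N(0,\rho I_n)$ words. Put
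$$a_j=\Big(1+\frac{j-1/2}K\Big)^{-1},\qquad s_*=\frac2{k^2},\qquad s_j=s_*+\rho\sum_{l>j}a_l^2\le\frac3{k^2}.$$
Let $Q$ be the law of
$$\sum_{j=1}^{2K}a_jO_j(c_{j,1},\dots,c_{j,m})+\sqrt{s_*}\,G.$$
Here the $c_{j,l}$ are independent uniform picks from their codebooks and $G$ is standard Gaussian. The label is the list of all chosen indices. Averaged over the codebooks, a sample of $Q$ has law $\mathcal N(0,s_0I_D)$.

By Bernstein's inequality and a union bound, outside a negligible event every codebook satisfies
$$|\langle c_l,c_{l'}\rangle-2k\mathbf 1_{l=l'}|\le k^{-1/4}\quad\text{for all }l,l'.\tag{3}$$

More generally, consider a codebook of $M'\ge e^k$ independent draws from a law $\pi$. We call it *hidden at $\beta$* if $\beta^2|x|^2\le2(1-w)^2\log M'$ outside a set of negligible $\pi$-measure. It is then hidden at every smaller $\beta$. Given the rotations, the scaled and embedded codebooks of layer $j$ are hidden at $1+(j-1)/K+k^{-2}$.

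**Lemma 2** (hidden codebooks). *Let $x$ be a uniform word of a codebook hidden at $\beta$. On average over the codebook, both of the following are negligible:*

(a) *the probability that an estimator knowing the codebook recovers the index of $x$ from $\beta x+Z$;*

(b) *the total variation distance between the law of $\beta x+Z$ and its law when $x\sim\pi$.*

**Lemma 3** (decoding). *For $X\sim Q$ and $\beta\ge1+j/K$, layers $1,\dots,j$ can be decoded from $\beta X+Z$ with negligible average error.*

The next lemma is the comparison step. Let the data be a sum of one uniform word from each of $\mathrm{poly}(K)$ independent codebooks $\mathcal C_\alpha$, drawn from laws $\pi_\alpha$, plus an independent Gaussian that may be zero. Run two copies of the chain from a common $Y_{i_0}$ for the steps $i_0\le i<i_1$, where $i_1-i_0\le2^K$. The *transcript* consists of $Y_{i_0}$ and the summands of all samples, with any labels carried by the $\pi_\alpha$.

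**Lemma 4** (replacing hidden codebooks). *Suppose each $\mathcal C_\alpha$ is hidden at $\beta_{t_\alpha}$, where $i_0\le t_\alpha\le i_1$. Define a surrogate process that uses $\pi_\alpha$ in place of $\mathcal C_\alpha$ when drawing $Y_{i_0}$ and at all steps $i<t_\alpha$. Averaged over the codebooks, the two transcript laws have negligible total variation distance.*

Call $0\le\beta_0<\dots<\beta_S=3$ *admissible* if $\beta_0\le1$ and $S\le2^K$. For a labeled distribution, let $\mathrm{coll}$ be the probability that $X_{S-1}$ and $X'_{S-1}$ have equal labels.

**Proposition 5.** *$\mathbb E\,\mathrm{coll}(Q)=o(1)$, uniformly over admissible grids.*

The lemmas are proved in Section A.1 and the proposition in Appendix B. We first deduce the theorem.

**Nearly orthogonal atoms.** Let $P_1$ be uniform on $M_0=\lceil\exp(10s_0D)\rceil$ independent labeled samples of $Q$. Outside a negligible set of $Q$, the event $|x|^2>2s_0D$ has negligible $Q$-measure, and then these samples form a codebook hidden at $3$. Lemma 4 and Proposition 5 give $\mathbb E\,\mathrm{coll}(P_1)=o(1)$.

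Take $4^K$ independent copies $P_l$ of this whole construction. Choose *tags* $e_l\in\mathbb R^n$ of norm $\sqrt k$ at mutual distances at least $\sqrt k$. Let $P$ be uniform on the points $(e_l,x)$ with $x$ an atom of $P_l$, and put $R^2=s_*D$. We claim that the following hold with probability $1-o(1)$.

1. All atoms satisfy $\langle x,x'\rangle=R^2(\mathbf 1_{x=x'}+O(1/K))$.
2. The tag is decodable for $\beta\ge1$, and the label for $\beta\ge3$, with negligible error.
3. $4^{-K}\sum_l\mathrm{coll}(P_l)=o(1)$ simultaneously for all admissible grids.

For property 1, the tags and the code parts have norm $O(R/K)$ by (3). The Gaussian parts fail the estimate with probability at most $2(4^KM_0)^2e^{-cD/K^2}=o(1)$.

For property 2, nearest-neighbor decoding of the tag has error at most $4^Ke^{-k/8}$. For the label, use Lemma 3 and Markov's inequality.

For property 3, choose an $8^{-K}$-net in the maximum norm among the admissible grids of each length. These nets have $\exp(O(K2^K))$ points in total. By Hoeffding's inequality, the average exceeds its mean by $1/K$ at a given net point with probability at most $\exp(-2\cdot4^K/K^2)$. So the claim holds on the nets.

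To pass to other grids, move each $\beta_i$ by at most $\zeta$, keeping the initial $(X,Z)$ and the sampled atoms fixed. By property 1 the atoms have norm at most $\sqrt D$. Each log-weight $\beta_i\langle x,Y_i\rangle-\beta_i^2|x|^2/2$ then changes by at most $C\zeta(SD+\sqrt D|Z|)$. Coupling the $2S$ samples one at a time shows that $\mathrm{coll}$ changes by at most $C\zeta S^2D$. This is $o(1)$ for $\zeta=8^{-K}$.

**Collapse.** Fix $P$ with these properties and a training grid with $T\ge\max|x|$, where the maximum is over atoms. Let $i_0$ be the last index with $\beta_{i_0}\le1$, and $i_1$ the first with $\beta_{i_1}\ge3$.

To bound the probability of equal outputs, Lemma 1(iv) lets the copies share $Y_{i_0}$ and the tag of $X_{i_0}$. By Lemma 1(iii), outside a negligible event the tag never changes afterwards, and the label of $X_{i_1-1}$ is final. With the tag held at $e_l$, the copies run the chain of $P_l$. Property 3, applied to $(\beta_{i_0},\dots,\beta_{i_1-1},3)$, shows that the outputs coincide with probability $o(1)$. Property 1 and Lemma 1(ii) now give $\mathbb E|f_N(TY_0)|^2=o(R^2)$.

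Finally, for independent $X,\bar X\sim P$,
$$\chi^2\big(\mathrm{Law}(Y_0)\,\|\,\mathcal N(0,I)\big)=\mathbb E\,e^{\langle X,\bar X\rangle/T^2}-1=o(1).$$
Since $|f_N|\le\max|x|$, we may replace $Y_0$ by $Z$. Rescaling by $\max|x|$ proves Theorem 2. ∎

### A.1 Proof of auxiliary lemmas

*Proof of Lemma 2.* Let $\ell(x,y)=\varphi(y-\beta x)/\varphi(y)$ and $B=M'^{\,1-w/2}$. Given $x$, the variable $\log\ell(x,\beta x+Z)$ has law $\mathcal N(\beta^2|x|^2/2,\beta^2|x|^2)$. So $\eta=\Pr(\ell(x,\beta x+Z)>B)$ is at most $\exp(-w^2\log M'/16)$ plus a negligible term.

The decision regions of an estimator partition the space, so its success probability is at most $\eta+B/M'$. This proves (a).

For (b), split $\ell$ according to whether $\ell\le B$. By the variance bound, the codebook average of the bounded part deviates from its mean by at most $\sqrt{B/M'}$ in expected $L^1(\varphi)$ norm. The other part contributes at most $2\eta$. ∎

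*Proof of Lemma 3.* By adding noise, we may assume $\beta=1+j/K$. We decode the layers in order. At layer $l\le j$, subtract the true earlier layers, apply $O_l^\top$, and divide by $\sqrt{1+\beta^2s_l}$. Averaged over the later codebooks, each block is $u=\gamma c+Z$ with $1+w\le\gamma\le3$.

Outside a negligible event, $\langle c,u\rangle\ge2k(1+w/2)$ and $\rho|u|^2\le2k+1$. The inner products of $u$ with the other words are independent $\mathcal N(0,\rho|u|^2)$ variables. One of them reaches this level with probability at most $Ce^{-kw}$. A union bound over blocks and layers finishes the proof. ∎

*Proof of Lemma 4.* Index the samples by $q=(i,\text{copy})$, and call $(q,\alpha)$ *early* if $i<t_\alpha$. Give each early pair both an index $I_{q\alpha}$ and a vector $v_{q\alpha}$:

- In the true process, $I_{q\alpha}$ is the sampled index, and $v_{q\alpha}\sim\pi_\alpha$ is independent and unused.
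- In the surrogate, $v_{q\alpha}$ is the sampled summand, and $I_{q\alpha}$ is uniform, independent and unused.

Take a product reference measure with Lebesgue measure for $Y_{i_0}$ and the prior laws for all codebooks, indices, vectors and Gaussians. The true process has density
$$p(Y_{i_0})\prod_q\frac{\varphi(Y_q-\beta_qX_q)}{p_q(Y_q)},$$
where $p$ and $p_q$ are the marginal densities given the codebooks. The surrogate has the same form with its own marginals $\tilde p$ and $\tilde p_q^{\,\mathcal C}$.

Let $E$ be the event that no early index equals another index into the same codebook. Given the codebooks, any other sample is conditionally independent of $X_i$ given $Y_i$ or given $Y_{i+1}$. A repeated early index thus amounts to recovering that index from an observation at level at most $\beta_{t_\alpha}$. Revealing the other summands, Lemmas 1(i) and 2(a) show that $E^c$ is negligible in the true process.

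On $E$, exchange $v_{q\alpha}$ with word number $I_{q\alpha}$ of $\mathcal C_\alpha$ for every early pair. Call the new codebooks $\tilde{\mathcal C}$. This involution preserves the reference measure. It maps a true configuration to a surrogate configuration with the same transcript, so the factors $\varphi$ cancel in the density ratio. The total variation distance is therefore at most
$$\Pr(E^c)+\mathbb E\Big(1-\frac{\tilde p}{p}(Y_{i_0})\Big)_++\sum_q\mathbb E\Big[\Big(\frac{\tilde p_q^{\,\tilde{\mathcal C}}}{p_q}(Y_q)-1\Big)_+;E\Big],$$
with all expectations taken under the true process.

The uniform measure on $\tilde{\mathcal C}_\alpha$ is at most the uniform measure on $\mathcal C_\alpha$ plus $|\mathcal C_\alpha|^{-1}\sum_q\delta_{v_{q\alpha}}$. Hence $\tilde p_q^{\,\tilde{\mathcal C}}\le\tilde p_q^{\,\mathcal C}+r_q$, where $r_q\ge0$ depends only on $(\mathcal C,v)$ and
$$\int r_q\le\prod_\alpha(1+2^{K+1}e^{-k})-1.$$
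Given $(\mathcal C,v)$, the point $Y_q$ has density exactly $p_q$. So the $q$th term is at most $\mathbb E\int|\tilde p_q^{\,\mathcal C}-p_q|+\mathbb E\int r_q$.

Replace the early codebooks one at a time, using Lemma 2(b) and the fact that convolution contracts total variation. This shows that the $q$th term is negligible. The initial term is handled in the same way. ∎

## B Proof of Proposition 5

**Grids with a long step.** Suppose some step has $\beta_i<2$ and $h_i>k^{-2}$.

If $\beta_{i+1}\ge5/2$, then layer $K+1$ is hidden at $\beta_i$ and decodable at $\beta_{i+1}$. Outside a negligible event, $X_i$ and $X_i'$ differ in this layer by Lemma 2(a), and the difference persists by Lemma 1(iii).

If $\beta_{i+1}<5/2$, fix $Q$. Let $I$ be the label of $X_i$, let $\mu_I$ be its code part, and let $I_*$ be the final label. The residuals $Y_i-\beta_i\mu_I$ and $Y_{i+1}-\beta_{i+1}\mu_I$ are jointly Gaussian and independent of $I$. Their coordinatewise correlation $\omega$ satisfies
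$$1-\omega^2=\frac{h_i^2s_*}{(1+\beta_i^2s_*)(1+\beta_{i+1}^2s_*)}\ge k^{-6}.$$
With $\eta=k^{-6}/2$, Lemma 1(iv) and Fact 2 of Appendix D give
$$\mathrm{coll}(Q)\le\mathbb E\sum_\ell\Pr(I_*=\ell\mid Y_i,I)^2\le\mathbb E\sum_\ell\Pr(I_*=\ell\mid I)^{1+\eta}=\mathbb E\big[p(I_*\mid I)^\eta\big].$$

Both labels are uniform, so $p(I_*\mid I)=p(I\mid I_*)$. The mean of $p(I\mid I_*)$ is the success probability of a randomized estimator of $I$ from $Y_{i+1}$. After all other summands are revealed, layer $2K$ presents $m$ independent hidden codebooks. By Lemma 2(a), the success probability averaged over $Q$ is at most $e^{-m}$. Jensen's inequality gives $\mathbb E\,\mathrm{coll}(Q)\le e^{-\eta m}=o(1)$.

**Grids with short steps.** Now suppose $h_i\le k^{-2}$ whenever $\beta_i<2$. For $j\le K+1$, let $t_j$ be the first index with $\beta_{t_j}\ge1+(j-1)/K$. For $j\le K$, *stage $j$* consists of the steps $t_j\le i<t_{j+1}$. By Lemma 1(iv), we may split the copies at $t_1$.

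Conditionally on the rotations, apply Lemma 4 with $t_\alpha=t_{\min(j,K+1)}$ for the codebooks of layer $j$. During stage $j$ of the surrogate, all later layers are Gaussian.

By Lemmas 1(iii), 3 and 4, the layers before $j$ keep their values from $X_{t_j-1}$, outside a negligible event. We therefore condition each sample in stage $j$ on those values. The resulting *frozen process* can be coupled to agree with the surrogate until such a layer changes. Thus the frozen and true transcripts are at negligible distance.

Let $\mu_j$ be the sum of the frozen layers in stage $j$, with $\mu_1=0$. Define
$$U_j=Y_{t_j}-\beta_{t_j}\mu_j,\qquad\sigma_j^2=1+\beta_{t_j}^2s_{j-1}.$$
In the true process, averaged over the codebooks, $U_j\sim\mathcal N(0,\sigma_j^2I)$. The vectors $X_i$ and $\mu_j$ are centered Gaussian with covariance at most $s_0I$. So, outside a negligible event, both frozen copies satisfy
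$$|U_j|=\sigma_j\sqrt D+O(K),\qquad|U_j-U_1|=O(\sqrt D/k).\tag{4}$$

Say that the copies have *separated* once their frozen layers differ. Until then, in the coordinates $O_j^\top(Y-\beta\mu_j)$, stage $j$ consists of $m$ independent *block chains* with data $a_jc+\sqrt{s_j}\,G\in\mathbb R^n$. The matrix $O_j$ and the codebooks of layer $j$ are independent of the positions and frozen layers so far. Indeed, that layer has only entered through the rotation-invariant law $\mathcal N(0,a_j^2\rho I)$.

Write
$$z=U_1/|U_1|,\qquad\theta_j=|\Delta_{t_j}|/\sqrt D,\qquad\nu_j^2=\sum_{t_j\le i<t_{j+1}}h_i^2.$$

**Lemma 6** (one stage). *Condition on the positions and frozen layers up to $t_j$. Assume that (4) holds and the copies have not separated. With probability $1-o(1/K)$:*

(a) *$\theta_{j+1}\ge\nu_j/(4k)$;*

(b) *$|\langle z,\Delta_{t_{j+1}}-\Delta_{t_j}\rangle|\le CK^{-2}|\Delta_{t_{j+1}}|$;*

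(c) *if $\theta_j\le k^{-40}$ and $|\langle z,\Delta_{t_j}\rangle|\le|\Delta_{t_j}|/4$, then $\theta_{j+1}\ge2\theta_j$;*

(d) *if $\theta_j>k^{-40}$, the last samples of the stage differ in layer $j$.*

Apply the lemma in each stage until the copies separate, with total failure probability $o(1)$. While the distances double, (b) gives $|\langle z,\Delta_{t_j}\rangle|\le2CK^{-2}|\Delta_{t_j}|$. So the angle condition in (c) holds inductively.

By Cauchy–Schwarz, $\nu_1\ge2^{-K/2}/(2K)$. If $\theta_j\le k^{-40}$ held for all $j\le K$, then (a) and (c) would give
$$\theta_K\ge 2^{K-2}\,\frac{2^{-K/2}}{8Kk}>1,$$
a contradiction. By (d), the copies separate by the end of stage $K$. This event transfers to the true process, where the difference persists by Lemma 1(iii). This proves Proposition 5. ∎

### B.1 Proof of auxiliary lemmas

The proof of Lemma 6 rests on two statements about a single block.

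**Lemma 7** (near ties stretch the flow). *Consider the flow $\dot u=b_\gamma(u)$ for the uniform law on one random codebook. Let $u_1$ have its marginal law at $\gamma=1$, and put $\gamma_0=1-10(\log k)/k$. With probability at least $ck^{-12}$, (3) holds and the Jacobian from $\gamma_0$ to $1$ along the trajectory through $u_1$ has norm at least $k^9$.*

*Proof.* By symmetry, take $u_1=c_1+Z$. Let $H_l(\gamma)=\langle c_l,u_\gamma\rangle$ and $\lambda=2k+11\log k$. With probability at least $ck^{-1/2}$,
$$H_1(1)\in[\lambda,\lambda+0.01]\qquad\text{and}\qquad v:=\rho|u_1|^2=2k+O(k^{-1/2}).$$
Given such $(c_1,Z)$, the other $H_l(1)$ are independent $\mathcal N(0,v)$ variables. Each falls in the same interval with probability at least $ck^{-1/2}k^{-11}e^{-k}$.

Fix one of them, say $l=2$. By Markov's inequality, with probability at least $1/2$ the rest satisfy
$$\sum_{l\ge3}e^{\gamma H_l(1)}\le12\,e^{k+k\gamma^2}\tag{5}$$
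at both $\gamma=\gamma_0$ and $\gamma=1$. Log-convexity extends (5) to $[\gamma_0,1]$, with $13$ in place of $12$. At $\gamma=1$, (5) rules out a third value above $\lambda$, so the events for different choices of the second word are disjoint. Their union, intersected with (3), has probability at least $ck^{-12}$. We work on this event and call the second word $c_2$.

Let $p_l$ be the posterior weights along the trajectory. By (3),
$$p_l\propto e^{\gamma H_l+O(k^{-1/4})},\qquad \dot H_l=2kp_l+O(k^{-1/4}).$$
Follow the trajectory backwards in $[\gamma_0,1]$ for as long as $|H_1-H_2|\le0.02$. There $p_1,p_2\le0.506$, so $H_1,H_2\ge2k+0.8\log k$. Also $H_l(\gamma)\le H_l(1)+o(1)$ for every $l$. By (5),
$$\sum_{l\ge3}p_l\le C\exp\big(k(1-\gamma)^2-0.8\gamma\log k\big)=o(1).$$
Hence $\dot H_1-\dot H_2$ has the sign of $H_1-H_2$ whenever $0.01\le|H_1-H_2|\le0.02$. Backwards in time the gap cannot exceed $0.01$, so these estimates hold on all of $[\gamma_0,1]$.

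Let $e$ be the direction of $c_1-c_2$. Since $|c_1-c_2|^2=4k+o(1)$, we obtain $\|\nabla b_\gamma-k\,ee^\top\|\le0.01k$ along the trajectory. The linearized flow therefore preserves the cone of half-angle $\pi/4$ about $e$. Inside this cone, the $e$-component grows at exponential rate at least $0.98k$. The total growth is at least $k^{9.8}$. ∎

**Lemma 8** (stretching by the block chain). *In stage $j$, run two independent block chains with a common fresh codebook from $y$ and $y+\delta$, where*
$$y=\sigma g,\qquad\delta=\theta\big(\chi g+\sqrt{1-\chi^2}\,g'\big).$$
*Here $g,g'$ are independent standard Gaussians, $\sigma=\sigma_j+O(K/\sqrt D)$ and $|\chi|\le1/2$. If $k^{-2}\nu_j\le\theta\le k^{-40}$, the final difference satisfies*
$$\mathbb E\min(|\delta_{\rm end}|,k^{17}\theta)^2\ge ck^6\theta^2.$$

*Proof.* Let $\kappa=\sqrt{1+\beta^2s_j}$ and $\gamma=a_j\beta/\kappa$. With $b_\gamma$ as in Lemma 7, the posterior mean of the block is
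$$B_\beta(y)=\frac{a_j}{\kappa^2}\,b_\gamma(y/\kappa)+\frac{\beta s_j}{\kappa^2}\,y.\tag{6}$$
Differentiation shows that its trajectories are $y_\beta=\kappa u_{\gamma(\beta)}$. During the stage, $\gamma$ crosses $[\gamma_0,1]$.

By Lemma 2(b), the law of $y$ is within $O(K/\sqrt m)$ of the block marginal, in expected total variation. Let $J_i$ be the Jacobian of the flow from $\beta_{t_j}$ to $\beta_i$ at $y$. By Lemmas 7 and 1(v), the following event has probability at least $ck^{-12}$: (3) holds, $|y|\le2k^2$, and $\|J_i\|\ge k^9$ for some $i\le t_{j+1}$.

Fix such a codebook and $y$, and let $t$ be the first such index. We have $\|\nabla B\|\le Ck$ and $\|\nabla^2B\|\le Ck^{3/2}$ everywhere. Thus $\|J_i\|\le2k^9$ and $\|J_i^{-1}\|\le1$ for $i\le t$. Let $v$ be a top right singular vector of $J_t$. With probability at least $c$ over $g'$, we have $|\langle v,\delta\rangle|\ge\theta/2$ and $|\delta|\le k^3\theta$. Fix such a $\delta$ too.

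The flow from $y$ stays in the ball of radius $3k^2$. There $|B|\le C\sqrt k$, and $\partial_\beta B$ and $\partial_\beta\nabla B$ are $O(k^4)$. Let $e_i$ be the deviation of either chain from this flow, and let $\xi_i$ be its centered sample. As long as $|e_i|\le1$, Taylor's formula gives
$$J_{i+1}^{-1}e_{i+1}=J_i^{-1}e_i+h_iJ_{i+1}^{-1}\xi_i+O\big(k^4(h_i|e_i|^2+h_i^2)\big).$$

The conditional second moment of $\xi_i$ is at most $Ck+ns_j\le Ck^2$. Let $\mathcal M$ and $\mathcal M'$ be the martingales $\sum h_iJ_{i+1}^{-1}\xi_i$ of the two chains. They have second moments at most $Ck^2\nu_j^2\le Ck^6\theta^2$. By Doob's inequality, the event $F$ that both stay below $k^7\theta$ in norm up to time $t$ has probability at least $1-Ck^{-8}$.

On $F$, induction gives $|e_i|\le6k^{16}\theta$, because the remainders sum to at most $Ck^{36}\theta^2\le\theta/k$. So on $F$ the difference at time $t$ satisfies
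$$\delta_t=J_t\big(\delta+\mathcal M_t'-\mathcal M_t+O(\theta/k)\big),\qquad|\delta_t|\le k^{17}\theta.$$
The martingales have mean zero, and Cauchy–Schwarz gives $\mathbb E[|\delta+\mathcal M_t'-\mathcal M_t|;F^c]\le C\theta/k$. Projecting on $v$, we obtain
$$\mathbb E[|\delta_t|;F]\ge k^9\theta\,(1/2-C/k).$$

By (2), the subsequent decrease in distance is bounded by a martingale with mean absolute value at most $Ck^3\theta$. Therefore the conditional mean of $\min(|\delta_{\rm end}|,k^{17}\theta)$ is at least $k^9\theta/3$. Apply Jensen's inequality and multiply by the probability $ck^{-12}$ of the conditioning event. ∎

*Proof of Lemma 6.* For (a) and (b), we condition on $O_j$ and on codebooks satisfying (3). The conditional covariance of a sample is then block diagonal with norm at most $Ck$.

(a) Let $r=\nu_j\sqrt{s_*D}/2$. Each posterior sample contains an independent Gaussian term with covariance $(s_j/\kappa^2)I\succeq0.9s_*I$, with $\kappa$ as in (6). Outside a negligible event, $|X_i'-X_i|^2\ge s_*D$ at every step. By monotonicity of the posterior mean,
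$$|\Delta_{i+1}|^2\ge|\Delta_i|^2+2h_i\langle\Delta_i,\xi_i'-\xi_i\rangle+h_i^2s_*D.$$
The last terms sum to $4r^2$. The middle terms, stopped when $|\Delta_i|>r$, form a martingale with variance at most $Ck\nu_j^2r^2$. Hence $\max_{t_j\le i\le t_{j+1}}|\Delta_i|>r$, except with probability $O(k^3/D)$.

The martingale in (2) has variance at most $Ck\nu_j^2$. It stays below $r/K^2$ in absolute value, except with probability $O(k^4/D)$. Consequently
$$r<\max_{t_j\le i\le t_{j+1}}|\Delta_i|\le2|\Delta_{t_{j+1}}|,\tag{7}$$
which gives (a).

(b) Let $z_l$ be a block of $O_j^\top z$. It is independent of the codebook of that block. Outside a negligible event, every word $c$ of this codebook satisfies $|\langle c,z_l\rangle|\le2\sqrt{\rho k}\,|z_l|$. By (6) and the covariance formula for $\nabla b_\gamma$,
$$|\nabla B_\beta(y)z_l|\le C(k\sqrt\rho+s_j)|z_l|\le CK^{-2}|z_l|\qquad\text{for all }y.$$
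So the total drift of $\langle z,\Delta_i\rangle$ is at most $CK^{-2}\max_i|\Delta_i|$ in absolute value. Its martingale part is at most $r/K^2$, as in (a). Now use (7).

(c) If $\theta_j<k^{-2}\nu_j$, part (a) suffices. Otherwise, note that by (4) the cosine $\chi$ between $\Delta_{t_j}$ and $U_j$ satisfies $|\chi|\le1/2$. By Fact 1, the starting points in any two blocks are within $O(1/m)$ in total variation of two independent instances of Lemma 8.

For block $l$, let
$$A_l=\frac{\min(|\delta_{{\rm end},l}|,k^{17}\theta_j)^2}{k^{34}\theta_j^2}\in[0,1].$$
These variables have mean at least $ck^{-28}$ and pairwise covariances $O(1/m)$. By Chebyshev's inequality, except with probability $O(k^{56}/m)$,
$$|\Delta_{t_{j+1}}|^2\ge cmk^6\theta_j^2=ck^2D\theta_j^2\ge4D\theta_j^2.$$

(d) By (4), the cosine $\omega$ between $U_j$ and $U_j'$ satisfies $0\le\omega\le1-k^{-80}/3$. Use Fact 1 to replace the starting points of a block by $\sigma g$ and $\sigma'g'$. Here $g,g'$ are standard Gaussians with correlation $\omega$, and $\sigma,\sigma'=\sigma_j+O(K/\sqrt D)$.

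Given the codebook, let $F_l(g)$ and $F_l'(g')$ be the probabilities that the last sample has index $l$. We have $\sum_l\mathrm{Var}F_l\le1$, and likewise for $F'$. By Fact 2, the two indices agree with probability at most $\max_l\mathbb EF_l+\omega$.

From the exact block marginal, the last index would be uniform. So by Lemma 2(b), the codebook average of $\max_l\mathbb EF_l$ is $O(K/\sqrt m)=o(k^{-80})$. Each block therefore disagrees with probability at least $k^{-80}/4$. The disagreement indicators have pairwise covariances $O(1/m)$. By Chebyshev's inequality, all blocks agree with probability $O(k^{160}/m)=O(k^{-10})$. ∎

## C Proof of Theorem 3

Let $B=\sqrt d/\epsilon$, and let $t$ be the first index with $\beta_t\ge B$. The mesh assumption gives $\beta_t\le2B$. For $i<t$ it gives $h_i\le h:=4B^2\max_l(\tau_l-\tau_{l-1})$.

**The final steps.** The variable $Z_i=Y_i-\beta_iX_i$ is standard Gaussian, and
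$$\frac{Y_i}{\beta_i}-\frac{Y_{i+1}}{\beta_{i+1}}=\Big(\frac1{\beta_i}-\frac1{\beta_{i+1}}\Big)Z_i,$$
where $Y_N/\beta_N$ denotes the output. Telescoping and Minkowski's inequality give
$$\|X_{N-1}-Y_t/\beta_t\|_{L^2}\le\sqrt d/B=\epsilon.\tag{8}$$

**Average expansion.** Let $\Sigma_\beta(y)$ be the posterior covariance, and let $e(\beta)=\mathbb E\,\mathrm{tr}\,\Sigma_\beta\le\min(1,d/\beta^2)$. By Fact 3 and integration by parts,
$$\int_1^{2B}\beta^3\,\mathbb E\,\mathrm{tr}\,\Sigma_\beta^2\,d\beta\le\tfrac12+d\log(2B).$$
Using Cauchy–Schwarz on $[1,2B]$ and $\|\Sigma_\beta\|\le1$ on $[0,1]$, we get
$$\int_0^{2B}\beta\,(\mathbb E\|\Sigma_\beta\|^2)^{1/2}d\beta\le\Lambda:=C\sqrt d\log(2B).$$
Differentiating the posterior weights along $\beta X+Z$ shows that the integrand is $CB^2$-Lipschitz. By Lemma 1(i), the sum $A=\sum_{i<t}h_i\beta_i\|\Sigma_{\beta_i}(Y_i)\|$ has $L^2$ norm at most $\Lambda+CB^3h\le2\Lambda$. Thus $\Pr(A>2\Lambda/\epsilon)\le\epsilon^2$.

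**Two copies stay close.** We have $\|\nabla^2b_\beta\|\le C\beta^2$. As long as $|\Delta_i|\le B^{-3}$,
$$\mathbb E\big[|\Delta_{i+1}|^2\mid\text{past}\big]\le e^{2\lambda_i}|\Delta_i|^2+4h_i^2,\qquad\lambda_i=h_i\big(\beta_i\|\Sigma_{\beta_i}(Y_i)\|+C/B\big).$$
Let $s$ be the first index with $|\Delta_s|>B^{-3}$, capped at $t$. Summing the increments gives
$$\mathbb E\Big[e^{-2\sum_{i<s}\lambda_i}|\Delta_s|^2\Big]\le8Bh.$$
Since $\sum_{i<t}\lambda_i\le A+C$, the mesh assumption yields
$$\Pr(|\Delta_t|>B^{-3})\le\epsilon^2+CB^7h\,e^{4\Lambda/\epsilon}\le2\epsilon^2.$$

The outputs lie in the unit ball, so (8) gives $\mathbb E|X_{N-1}-X'_{N-1}|^2\le C\epsilon^2$. By Lemma 1(ii), half of this expectation equals $\mathbb E|f_N(TY_0)-X_{N-1}|^2$. Since $X_{N-1}\sim P$, the law of $f_N(TY_0)$ is within $C\epsilon$ of $P$ in $W_2$.

Finally, $Y_0$ is within $1/(2T)$ of $Z$ in total variation, and $|f_N|\le1$. Replacing $Y_0$ by $Z$ costs at most $2\epsilon$ in $W_2$. ∎

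## D Technical lemmas

We use the following known results.

**Fact 1** (Diaconis et al., 1992). If $O$ is a Haar orthogonal $D\times D$ matrix and $r\le D/4$, then any fixed $r\times2$ submatrix of $\sqrt D\,O$ is within $Cr/D$ in total variation of a matrix of independent standard Gaussians.

**Fact 2** (Gaussian noise stability). Let $g,g'$ be standard Gaussian vectors with coordinatewise correlation $\omega\in[0,1]$, and let $F,F'$ take values in $[0,1]$. The Hermite expansion gives
$$\mathrm{Cov}(F(g),F'(g'))\le\omega\sqrt{\mathrm{Var}F\cdot\mathrm{Var}F'}.$$
Hypercontractivity (Nelson, 1973) gives
$$\mathbb E\big[\mathbb E[F(g')\mid g]^2\big]\le(\mathbb EF)^{2/(1+\omega^2)}.$$

**Fact 3** (covariance identity of stochastic localization; see Benton et al., 2024). For bounded $X$, let $\Sigma_\beta=\mathrm{Cov}(X\mid\beta X+Z)$. Then
$$\frac{d}{d\beta}\,\mathbb E\,\mathrm{tr}\,\Sigma_\beta=-2\beta\,\mathbb E\,\mathrm{tr}\,\Sigma_\beta^2.$$
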